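# Minimax Estimation and Adaptive Inference for Value Functionals under Optimal Treatment Assignment at Almost Every Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** The share of a population treated under the first-best rule, like other value functionals of the conditional average treatment effect (CATE), cannot in the worst case be estimated faster than the one-dimensional rate $n^{-s/(2s+1)}$. We show that this worst case is exceptional. With $d\ge2$ covariates, smoothness $s>1$, and squared error averaged over linear treatment costs, the minimax rate has exponent
$$\min\Big\{\frac12-\frac1{2(2s+d)},\ \frac sd\Big\}.$$
The first term improves with the dimension. We then construct confidence intervals with a data-driven sieve dimension. For every CATE with $s>d/2$, they are asymptotically valid outside a vanishing fraction of costs, and their length attains the new rate up to an arbitrarily slowly growing factor. They require no knowledge of $s$, no self-similarity, no regular level set, and no smoothness of the propensity score or covariate density. The threshold $d/2$ is sharp for such adaptation. The reason for these results is that, at almost every cost, the sieve bias cancels along the treatment boundary as much as the noise does.

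## 1 Introduction

This paper asks how accurately the value functionals of an optimal treatment rule can typically be estimated, and whether inference on them is possible when the smoothness of the CATE is unknown.

The data are a random sample $(Y_i,D_i,X_i)_{i=1}^n$ of outcomes, binary treatments and covariates in $\mathbb R^d$. Write $\mu_0(x,t)=E[Y\mid X=x,D=t]$. Under unconfoundedness and overlap, the CATE is $h_0=\mu_0(\cdot,1)-\mu_0(\cdot,0)$. Suppose that treating type $x$ costs
$$c_\theta(x)=a+\beta'x,\qquad \theta=(a,\beta)\in\mathbb R^{d+1}.$$
The first-best rule treats when $h_0(x)\ge c_\theta(x)$. For a weight $v_0$ and a target density $f$, its value functional is
$$V(h_0;\theta)=\int \mathbb 1\{h_0(x)\ge c_\theta(x)\}\,v_0(x)f(x)\,dx. \tag{1}$$
The weight $v_0\equiv1$ gives the share treated.

Chen, Chen and Gao (2025, henceforth CCG) study (1) at a fixed cost. They prove asymptotic normality of a plug-in estimator with $K$ sieve terms and standard deviation of order $(K^{1/d}/n)^{1/2}$. Balancing this against the worst-case bias $K^{-s/d}$ gives the rate $n^{-s/(2s+1)}$, which Chen and Gao (2026) show to be minimax.

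This leaves a gap between theory and use. Dominating the worst-case bias requires $K\gg n^{d/(2s+1)}$, which depends on the unknown $s$. It is also polynomially larger than the dimension $n^{d/(2s+d)}$ suited to estimating $h_0$. Up to logarithms, the latter is what the selection rule in CCG's application targets. For point evaluation, the closest analogue of (1), valid intervals cannot adapt to $s$ without further restrictions (Low, 1997).

We show that both obstacles disappear at almost every cost, for every CATE. Define
$$R_n(s)=n^{-\frac12+\frac1{2(2s+d)}},\qquad\text{to be compared with}\qquad n^{-\frac{s}{2s+1}}=n^{-\frac12+\frac1{2(2s+1)}}.$$

For estimation, we find the minimax exponent of the risk integrated over costs, for all $s>1$ and $d\ge2$ (Theorems 1 and 2). The rate is exactly $R_n(s)$ when $4s^2>d(d-1)$, and $n^{-s/d+o(1)}$ otherwise. A plug-in estimator with $K\asymp n^{d/(2s+d)}$ attains it.

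For inference, we show that the data can certify that a sieve is undersmoothed. This gives Wald-type intervals that are valid and adaptive uniformly over Hölder balls with $s>d/2$ (Theorem 3). That is the smoothness CCG need for the regular welfare functional. With the usual sup-norm rates, their remainder condition for the value functional amounts to $s>d$. Theorem 4 shows that $d/2$ cannot be lowered.

The results also apply at zero cost: they hold for $h_0-c_\theta$, for every $h_0$ and almost every $\theta$ (Corollary 1 and Remark 2). They do not hold uniformly at one prespecified cost, where the lower bound of Chen and Gao (2026) rules them out.

### Closely Related Literature

CCG and Chen and Gao (2026) are the closest papers. We take from CCG the model, the two treatments of the target density, and the band approximation in the standard error. Qiao (2021) obtains the one-dimensional rate for surface integrals on density level sets. Chernozhukov, Fernández-Val and Luo (2018) study sorted effects in regular models. Munch and Gerds (2026) vary a scalar threshold and derive a cube-root limit for a Grenander-type estimator. To our knowledge, neither the rate $R_n(s)$ nor adaptive inference over entire Hölder balls has been obtained for (1).

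Several ideas come from elsewhere. The gain of $(d-1)/2$ derivatives from averaging over hyperplanes is classical for the Radon transform (Natterer, 1986). The same Fourier calculation underlies projection theorems (Mattila, 2015) and the energy distance (Székely and Rizzo, 2013). We apply it to the graph of the CATE, where the problem is nonlinear. The rate $R_n(s)$ has the form known for negative Sobolev losses (Singh et al., 2018), and Deo and Randrianarisoa (2023) showed that weak losses can allow adaptive confidence sets for densities.

Our selection rule uses risk estimation in the spirit of Robins and van der Vaart (2006). It replaces the self-similarity conditions of Giné and Nickl (2010) and Chen, Christensen and Kankanala (2025). Coverage at most points of an index set appears in Hall and Horowitz (2013) and Cai, Low and Ma (2014). Our second lower bound combines moment matching (Lepski, Nemirovski and Spokoiny, 1999) with the coupling of propensity score and regression function in Robins et al. (2009).

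Section 2 gives the model and the main identity. Section 3 treats estimation and Section 4 inference. Appendix A contains the proofs.

## 2 Model Setup and Functional Derivatives

### 2.1 The Model and the Parameters of Interest

Let $d\ge2$ and $\mathcal X=[0,1]^d$, and fix $L>0$ and $\kappa\in(0,1/4]$. The ball $\Lambda^s(L)$ consists of functions on $\mathcal X$ whose derivatives of order at most $\lceil s\rceil-1$ are bounded by $L$, with those of top order Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$. Put $\epsilon=Y-\mu_0(X,D)$.

**Assumption 1 (Model).** The observations are i.i.d. with a law $P$ such that:

(a) $X$ has a density $f_0$ on $\mathcal X$ with $\kappa\le f_0\le1/\kappa$.

(b) $p_0(x)=E[D\mid X=x]$ satisfies $\kappa\le p_0\le1-\kappa$.

(c) $\mu_0(\cdot,0),\mu_0(\cdot,1)\in\Lambda^s(L)$, where $s>1$.

(d) $E[\epsilon^2\mid X,D]\ge\kappa$ and $E[\epsilon^4\mid X,D]\le1/\kappa$.

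We denote this class of laws by $\mathcal P(s)$. The functions $f_0$ and $p_0$ are unknown and only measurable.

**Assumption 2 (Functional).** The weight $v_0$ is known and measurable, with $\kappa\le v_0\le1/\kappa$. Either $f$ is a known density on $\mathcal X$ with $\kappa\le f\le1/\kappa$, or $f=f_0$.

Assumption 2 is maintained throughout. Write $V_P(\theta)=V(h_0;\theta)$. For an arbitrary fixed $H>0$, let
$$\Theta=[-H,H]^{d+1},\qquad \|F\|_\Theta^2=\int_\Theta F(\theta)^2d\theta .$$
None of our procedures depends on $H$.

### 2.2 Functional Derivatives via the Fourier Transform

For a finite measure $Q$ on $\mathcal X$, put $V_Q(h;\theta)=Q\{h\ge c_\theta\}$. For bounded measurable $h$ and $\nu$, Fubini's theorem gives
$$\int_{\mathbb R}e^{i\tau a}\big[V_Q(h+\nu;a,\beta)-V_Q(h;a,\beta)\big]da=\int\Psi_\tau(\nu(x))\,e^{i\tau(h(x)-\beta'x)}\,dQ(x), \tag{2}$$
where $\Psi_\tau(y)=(e^{i\tau y}-1)/(i\tau)$. This function satisfies
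$$|\Psi_\tau(y)-y|\le2\min(|\tau|y^2,|y|),\qquad\int_{\mathbb R}|\Psi_\tau(y)|^2d\tau=2\pi|y|. \tag{3}$$
Replacing $\Psi_\tau(\nu)$ by $\nu$ linearizes the functional, with a remainder that involves no derivative of $\nu$. The right side of (2) is also a Fourier transform in $x$, evaluated at $\tau\beta$. Plancherel's theorem therefore controls its average over $\beta$.

### 2.3 Key Difference between Fixed and Typical Costs

The following heuristic explains the rate. A sieve with cells of side $b$ has pointwise bias $b^s$ and pointwise noise $(nb^d)^{-1/2}$. The treatment boundary crosses about $b^{-(d-1)}$ cells, so averaging along it multiplies the noise by $b^{(d-1)/2}$.

At a fixed cost, the bias can have the same sign along the whole boundary. One function cannot arrange this for many tilted boundaries at once. On average over $\theta$, the bias also gains the factor $b^{(d-1)/2}$. The optimal $b$ is thus the one for estimating $h_0$ itself, and the resulting error is $R_n(s)$.

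## 3 Estimation of the Value Functional

### 3.1 The Estimator under Known and Unknown Density

Set
$$dQ=v_0f\,dx\quad\text{if $f$ is known},\qquad Q=\frac1n\sum_{i=1}^nv_0(X_i)\delta_{X_i}\quad\text{if } f=f_0 .$$
Fix an integer $m\ge d$. Let $\mathcal U_j$ be the partition of $\mathcal X$ into dyadic cubes of side $2^{-j}$, and let $\mathcal S_j$ be the functions that are polynomials of degree less than $m$ on each cube. Let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(Q)$ and $\Pi_j$ the corresponding projection onto $\mathcal S_j$. Let $J$ be the largest integer with $2^{Jd}\le n/\log^2n$.

Split the sample into folds $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor$. Let $\tilde\mu_k(\cdot,t)$ be the least squares fit over $\mathcal S_J$ from the observations in $I_k$ with $D_i=t$. Then
$$\tilde h_k:=\tilde\mu_k(\cdot,1)-\tilde\mu_k(\cdot,0)=\sum_{i\in I_k}\ell_iY_i,$$
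where the functions $\ell_i\in\mathcal S_J$ depend only on the design $(X_i,D_i)_{i\le n}$. For $j\le J$, define
$$\hat\mu_j(\cdot,t)=\Pi_j\tilde\mu_1(\cdot,t),\qquad\hat h_j=\Pi_j\tilde h_1,\qquad\hat V_j(\theta)=V_Q(\hat h_j;\theta).$$
If some least squares fit is not unique, we report the estimate $0$ and, in Section 4, the interval $\mathbb R$.

The projection makes the approximation error orthogonal to the sieve under the *target* measure. This produces the cancellation of Section 2.3 even when $f_0$, $p_0$ and $f$ are rough.

### 3.2 The Minimax Rate

**Theorem 1 (Upper bound).** *Let $1<s\le m$ and $2^j\asymp n^{1/(2s+d)}$. Then*
$$\sup_{P\in\mathcal P(s)}E_P\|\hat V_j-V_P\|_\Theta^2\le C\Big\{R_n(s)^2+\Big(\frac{\log^2n}{n}\Big)^{2s/d}\Big\}.$$

**Theorem 2 (Lower bound).** *Let $s>1$. For large $n$, every estimator $\hat V(\cdot)$ satisfies*
$$\sup_{P\in\mathcal P(s)}E_P\|\hat V-V_P\|_\Theta^2\ge c\Big\{R_n(s)^2+n^{-2s/d}e^{-C\sqrt{\log n}}\Big\}.$$

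The bounds agree up to constants when $4s^2>d(d-1)$, and up to a factor $n^{o(1)}$ otherwise. The resulting exponent exceeds $s/(2s+1)$ exactly when $s>(d-1)/2$.

**Remark 1.** Any bounded measurable weight is a difference of two weights that are bounded and bounded away from zero. Theorem 1 therefore extends to signed $v_0$ by subtracting two estimators.

## 4 Inference on the Value Functional

### 4.1 Data-Driven Undersmoothing

Write $\Delta_l=\Pi_{l+1}-\Pi_l$ and $\underline j=\lceil(\log_2n)/(2m+d)\rceil$. From the second and third folds, compute
$$\hat B_j=\sum_{l=j}^{J-1}(1+l-j)^2\,2^{-l(d-1)}\langle\Delta_l\tilde h_2,\Delta_l\tilde h_3\rangle,\qquad\hat\jmath=\min\{j\in[\underline j,J]:\hat B_j\le2^j/n\}.$$
The statistic $\hat B_j$ estimates a bound on the squared bias averaged over costs. Its pure noise component at level $l$ has order $2^{-l(d-1)}2^{ld/2}/n\le1/n$, up to logarithms. This is far below the variance $2^j/n$, so bias can be detected at all finer levels.

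Let $u_n\to\infty$ be powers of two with $u_n=n^{o(1)}$. Set
$$j=\min(J,\hat\jmath+\log_2u_n),\qquad\eta=2^{-j}/u_n,\qquad\hat\epsilon_i=Y_i-\hat\mu_j(X_i,D_i).$$
The standard error is given by
$$\hat\sigma(\theta)^2=\sum_{i\in I_1}\hat\omega_i(\theta)^2\hat\epsilon_i^2,\qquad\hat\omega_i(\theta)=\frac1{2\eta}\int_{\{|\hat h_j-c_\theta|\le\eta\}}\Pi_j\ell_i\,dQ .$$
With $q_\alpha$ the $1-\alpha/2$ standard normal quantile, the interval is
$$\mathrm{CI}_n(\theta)=\Big[\hat V_j(\theta)\pm\big(q_\alpha\hat\sigma(\theta)+u_n/\sqrt n\big)\Big].$$
The last term matters asymptotically only when the rule treats everyone. The procedure does not use $s$, $L$ or $\kappa$.

### 4.2 Coverage and Length

Let $\gamma_P(\theta)=1-\alpha$ if $h_0-c_\theta$ takes both signs on $\mathcal X$, and $\gamma_P(\theta)=1$ otherwise.

**Theorem 3 (Honest adaptive inference).** *For every $s\in(d/2,m]$ and all large $n$,*
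$$\sup_{P\in\mathcal P(s)}\int_\Theta\Big|P\{V_P(\theta)\in\mathrm{CI}_n(\theta)\}-\gamma_P(\theta)\Big|\,d\theta\le Cu_n^{-1/(2d+2)},$$
$$\sup_{P\in\mathcal P(s)}\int_\Theta P\big\{\operatorname{length}\mathrm{CI}_n(\theta)>u_nR_n(s)\big\}\,d\theta\le Cu_n^{-1}.$$

The absolute value is inside the integral, so overcoverage at some costs cannot offset undercoverage at others.

**Corollary 1 (Almost every cost).** *Run the procedure on the first $2^{\lfloor\log_2n\rfloor}$ observations, with $u_n\asymp(\log n)^{4d+4}$. For every $s\in(d/2,m]$, every $P\in\mathcal P(s)$ and Lebesgue-almost every $\theta\in\mathbb R^{d+1}$,*
$$P\{V_P(\theta)\in\mathrm{CI}_n(\theta)\}\to\gamma_P(\theta),\qquad\operatorname{length}\mathrm{CI}_n(\theta)=O_p\big((\log n)^{4d+4}R_n(s)\big).$$

**Remark 2 (An alternative view).** Every $\mathcal S_j$ contains the affine functions. Hence $\mathrm{CI}_n(\theta)$ equals the zero-cost interval computed from the outcomes $Y_i-D_ic_\theta(X_i)$, whose CATE is $h_0-c_\theta$. Corollary 1 thus gives valid inference on CCG's own parameter after almost every affine perturbation of any CATE. This is typicality in the sense of prevalence (Hunt, Sauer and Yorke, 1992).

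The last result shows that no threshold below $d/2$ works for all $m$.

**Theorem 4 (Sharpness of $d/2$).** *Let $\max(1,d/4)<s<d/2$ and $\alpha<1/2$. Suppose intervals $C_n(\theta)$ satisfy*
$$\sup_{P\in\mathcal P(s)}\int_\Theta\big[1-\alpha-P\{V_P(\theta)\in C_n(\theta)\}\big]_+d\theta\to0 .$$
*Then for every $\rho>s/d$ there are laws $P_n\in\mathcal P(s)$ with $\mu_0\equiv0$ such that*
$$\liminf_n\int_\Theta P_n\{\operatorname{length}C_n(\theta)\ge n^{-\rho}\}\,d\theta>0 .$$

These laws belong to every $\mathcal P(s')$, and we may take $\rho<1/2$. Such intervals therefore miss $R_n(s')$ by a power of $n$ for all large $s'$.

## Appendix A. Main Proofs

The positive constants $c,C$ may change from line to line. They depend only on fixed parameters, never on $P$ or $n$, and $n$ is taken large. We write $h=h_0$. Unless stated otherwise, $\|\cdot\|_p$ is the $L^p(Q)$ norm and $\|\cdot\|=\|\cdot\|_2$, while $\|\cdot\|_\infty$ is the supremum over $\mathcal X$. Expectation given the design is $E_*$. Put
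$$e_j=2^{-js}+(2^{jd}/n)^{1/2}.$$

### A.1 Three Lemmas

In this subsection $1<s\le m$ and $P\in\mathcal P(s)$.

**Lemma 1 (First stage).** *There is an event $\mathcal E$, determined by the design, with $P(\mathcal E^c)\le Cn^{-2}$, on which all fits are unique and the following hold for $j\le J$.*

*(a) $Q(U)\asymp2^{-jd}$ for $U\in\mathcal U_j$. The kernel of $\Pi_j$ is bounded by $C2^{jd}$ and vanishes unless its arguments lie in the same cube. Also $\|\Pi_jg\|_\infty\le C\|g\|_\infty$ and $\|h-\Pi_jh\|_\infty\le C2^{-js}$.*

*(b) $\tilde h_k=h+r_k+Z_k$, where $Z_k=\sum_{i\in I_k}\ell_i\epsilon_i$, the function $r_k$ is determined by the design, and $\|r_k\|_\infty\le C2^{-Js}$.*

*(c) If $X_i\in U\in\mathcal U_J$, then $|\langle g,\ell_i\rangle|\le Cn^{-1}\sup_U|g|$. Moreover $\sum_{i\in I_k}|\langle g,\ell_i\rangle|^2\le C\|g\|^2/n$, and this sum is at least $c\|g\|^2/n$ when $g\in\mathcal S_J$.*

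*(d) $E_*\sup_U|\hat\mu_j(\cdot,t)-\mu_0(\cdot,t)|^4\le Ce_j^4$ for $U\in\mathcal U_j$ and $t=0,1$.*

*Proof.* On $U\in\mathcal U_J$, take a Lebesgue-orthonormal polynomial basis. It is bounded by $C2^{Jd/2}$. Consider its Gram matrix under
$$Q_{kt}=n^{-1}\sum_{i\in I_k,\,D_i=t}\delta_{X_i}.$$
The mean of this matrix has eigenvalues in $[c,C]$. By Bernstein's inequality, an entry deviates from its mean by a fixed small amount with probability at most $2\exp(-c\log^2n)$. A union bound gives an event $\mathcal E$ on which
$$\int g^2dQ_{kt}\asymp\int g^2dx\asymp\int g^2dQ\qquad\text{for all }g\in\mathcal S_J\text{ and all }k,t. \tag{4}$$

By (4), cubes of level $j$ have mass of order $2^{-jd}$ under each of these measures, and the projection kernels onto $\mathcal S_j$ are bounded by $C2^{jd}$. The projections are therefore bounded in supremum norm. They reproduce piecewise Taylor polynomials, which proves (a) and (b).

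The function $\ell_i$ is supported on the level-$J$ cube containing $X_i$ and is bounded by $C2^{Jd}/n$. Each such cube contains at most $Cn2^{-Jd}$ observations. With the Cauchy–Schwarz inequality, this gives both upper bounds in (c). For $g\in\mathcal S_J$ we have $g=\sum_{i\in I_k,D_i=1}\ell_i\,g(X_i)$. Hence (4) yields
$$\|g\|^2\le\Big(\sum_{i\in I_k}|\langle g,\ell_i\rangle|^2\Big)^{1/2}C\sqrt n\,\|g\|,$$
which is the lower bound.

In (d), the conditional bias is at most $C2^{-js}$. By (a) and (c), the noise at a point has the form $\sum_ia_i\epsilon_i$ with $\sum_ia_i^2\le C2^{jd}/n$. Its fourth moment is thus at most $C(2^{jd}/n)^2$. The noise is a polynomial $g$ on $U$, so $\sup_Ug^4\le C2^{jd}\int_Ug^4dx$ finishes the proof. ∎

For complex $g\in L^2(Q)$, define
$$N_\tau(g)^2=\int_{[-H,H]^d}\Big|\int g(x)e^{i\tau(h(x)-\beta'x)}dQ(x)\Big|^2d\beta,\qquad\bar\tau=\max(1,|\tau|).$$

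**Lemma 2 (Averaging over slopes).** *On $\mathcal E$:*

*(a) $N_\tau(g)^2\le C(\bar\tau^{-d}+2^{-Jd})\|g\|^2$.*

*(b) If $l\le J$, $g\perp\mathcal S_l$ and $|\tau|\le2^l$, then*
$$N_\tau(g)^2\le C\bar\tau^{-d}\big\{(\bar\tau2^{-l})^{2m}+\bar\tau^22^{-2ls}\big\}\|g\|^2 .$$

*Proof.* By duality, $N_\tau(g)$ is the supremum of $|\int ge^{i\tau h}\varphi\,dQ|$ over
$$\varphi(x)=\int_{[-H,H]^d}\lambda(\beta)e^{-i\tau\beta'x}d\beta,\qquad\int|\lambda|^2\le1 .$$
For each multi-index $\mathbf k$,
$$\int_{\mathcal X}|\partial^{\mathbf k}\varphi|^2dx\le C_{\mathbf k}\bar\tau^{2|\mathbf k|-d}.$$
This follows from Plancherel's theorem if $|\tau|\ge1$, and from Cauchy–Schwarz otherwise.

On a cube $U$ of side $b$, the rescaled Sobolev inequality reads $b^d\sup_U|\psi|^2\le C\sum_{|\mathbf k|\le d}b^{2|\mathbf k|}\int_U|\partial^{\mathbf k}\psi|^2$. Apply it to the derivatives of $\varphi$. For any $l$ with $2^l\ge\bar\tau$, we obtain
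$$\sum_{U\in\mathcal U_l}2^{-ld}\sup_U|\partial^{\mathbf k}\varphi|^2\le C\bar\tau^{2|\mathbf k|-d},\qquad|\mathbf k|\le m. \tag{5}$$

For (a), take $l=\max(J,\lceil\log_2\bar\tau\rceil)$. Every $U\in\mathcal U_l$ has $Q(U)\le C2^{-Jd}$. Thus (5) gives $\|\varphi\|^2\le C2^{(l-J)d}\bar\tau^{-d}\le C(\bar\tau^{-d}+2^{-Jd})$.

For (b), let $h_U$ be the Taylor polynomial of $h$ of degree $\lceil s\rceil-1$ at the center of $U\in\mathcal U_l$. On $U$,
$$|e^{i\tau h}-e^{i\tau h_U}|\le C\bar\tau2^{-ls},\qquad|\partial^{\mathbf k}e^{i\tau h_U}|\le C\bar\tau^{|\mathbf k|}.$$
Apply Taylor's theorem to $e^{i\tau h_U}\varphi$. It follows that $e^{i\tau h}\varphi$ differs on $U$ from a polynomial of degree less than $m$ by at most
$$C\bar\tau2^{-ls}\sup_U|\varphi|+C2^{-lm}\sum_{|\mathbf k|\le m}\bar\tau^{m-|\mathbf k|}\sup_U|\partial^{\mathbf k}\varphi| .$$
The piecewise polynomial integrates to zero against $g$. Cauchy–Schwarz, Lemma 1(a) and (5) bound the rest as claimed. ∎

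Define the linearized functional by
$$\mathcal Lg(a,\beta)=\frac1{2\pi}\int_{|\tau|\le2^J}e^{-i\tau a}\int ge^{i\tau(h-\beta'x)}dQ\,d\tau .$$
If $d=2$, put $\mathcal R(\nu)=\|\nu\|_3^3$ and $A_l=2^l$. If $d\ge3$, put $\mathcal R(\nu)=\|\nu\|_4^4\log n$ and $A_l=l+1$.

**Lemma 3 (Linearization).** *On $\mathcal E$:*

*(a) For every bounded measurable $\nu$,*
$$\|V_Q(h+\nu;\cdot)-V_Q(h;\cdot)-\mathcal L\nu\|_\Theta^2\le C\mathcal R(\nu)+C2^{-Jd}\|\nu\| .$$

*(b) $\|\mathcal Lg\|_\Theta\le C\|g\|$. If $g\perp\mathcal S_l$ with $l\le J$, then*
$$\|\mathcal Lg\|_\Theta^2\le C\big(2^{-l(d-1)}+A_l2^{-2ls}\big)\|g\|^2 .$$

*(c) Let $\zeta=\Pi_jZ_1$. Then $E_*N_\tau(\zeta)^2\le Cn^{-1}\min(1,2^{2j}/\tau^2)$ for $|\tau|\le2^J$. Consequently $E_*\|\mathcal L\zeta\|_\Theta^2\le C2^j/n$.*

*Proof.* (a) Extend the integral over $a$ to $\mathbb R$. By (2), Plancherel's theorem and Lemma 2(a), the left side is at most
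$$C\int\Big[\int_{|\tau|\le2^J}\bar\tau^{-d}|\Psi_\tau(\nu)-\nu|^2d\tau+2^{-Jd}\int_{\mathbb R}|\Psi_\tau(\nu)|^2d\tau\Big]dQ .$$
Now use (3). The second inner integral equals $2\pi|\nu|$. For $d=2$, the first is at most $4\int\min(\nu^4,\nu^2/\tau^2)d\tau=16|\nu|^3$. For $d\ge3$, it is at most $C\nu^4\int_0^{2^J}\bar\tau^{-1}d\tau\le C\nu^4\log n$.

(b) Plancherel's theorem gives $\|\mathcal Lg\|_\Theta^2\le\int_{|\tau|\le2^J}N_\tau(g)^2d\tau$. The first claim follows from Lemma 2(a), since $d\ge2$. For the second, integrate Lemma 2(b) over $|\tau|\le2^l$, using $2m\ge d$, and integrate Lemma 2(a) over $2^l<|\tau|\le2^J$.

(c) The projection $\Pi_j$ is self-adjoint and contracts $L^2(Q)$. Lemma 1(c) therefore gives $E_*|\int\zeta e^{i\tau(h-\beta'x)}dQ|^2\le C/n$. Also $E_*\|\zeta\|^2\le C2^{jd}/n$, so Lemma 2(a) gives $E_*N_\tau(\zeta)^2\le Cn^{-1}(2^j/\bar\tau)^d$. Take the smaller bound, use $d\ge2$, and integrate over $\tau$. ∎

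### A.2 Proof of Theorem 1

The estimator is bounded, so $\mathcal E^c$ contributes $O(n^{-2})$. In both density setups,
$$E\big(V_Q(h;\theta)-V_P(\theta)\big)^2\le C/n\quad\text{for every }\theta. \tag{6}$$
On $\mathcal E$, write $\nu=\hat h_j-h=\zeta+\Pi_jr_1-(h-\Pi_jh)$. Since $h-\Pi_jh\perp\mathcal S_j$, Lemmas 1 and 3 bound $E_*\|\hat V_j-V_Q(h;\cdot)\|_\Theta^2$ by a constant times
$$\frac{2^j}n+2^{-j(2s+d-1)}+2^{-2Js}+2^{-Jd}e_j+\big\{A_je_j^4+E_*\mathcal R(\nu)\big\}.$$
Here $e_j\asymp n^{-s/(2s+d)}$. The first two terms have order $R_n(s)^2$, the third has order $(\log^2n/n)^{2s/d}$, and the fourth is $O(1/n)$.

If $d=2$, the term in braces is $O(e_j^3)$. This is $O(R_n(s)^2)$ because $s>1$. If $d\ge3$, the term is $O(n^{-4s/(2s+d)}\log n)$. This is $o(R_n(s)^2)$ when $s>(d-1)/2$ and $o(n^{-2s/d})$ when $s<d/2$. The two cases cover every $s$. ∎

### A.3 Proof of Theorem 2

Take $f_0\equiv1$ and $\mu_0(\cdot,0)\equiv0$. Then $w=v_0f$ is a fixed function with $c\le w\le C$ on $\mathcal X$. In this proof, norms of functions of $x$ are Lebesgue norms, and such functions are extended by zero outside $\mathcal X$.

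Fix a nonzero $\psi\in C_c^\infty((0,1)^d)$ with $0\le\psi\le1$. Partition $\mathcal X$ into $N=b^{-d}$ cubes $U$ of side $b$, with rescaled bumps $\psi_U$. If $\delta=c_0b^s$ with $c_0$ small, then
$$h_\chi=\delta\sum_U\chi_U\psi_U\in\Lambda^s(L)\qquad\text{for all }\chi\in[-1,1]^N .$$
Put $H'=H/(2d)$ and $\Theta'=[-H,H]\times[-H',H']^d$. For $|\beta|_\infty\le H'$ and $\delta\le H/2$, any difference $V(h_\chi;a,\beta)-V(h_{\chi'};a,\beta)$ vanishes when $|a|>H$.

**The term $R_n(s)^2$.** Take $p_0\equiv1/2$, standard normal errors, and $b^{-1}=\lceil n^{1/(2s+d)}\rceil$. The Varshamov–Gilbert lemma gives at least $2^{N/8}$ vectors in $\{0,1\}^N$ with pairwise Hamming distances at least $N/8$. For two of them, $\nu=h_\chi-h_{\chi'}$ satisfies $\|\nu\|\asymp\delta$ and $\|\nabla\nu\|\le C\|\nu\|/b$.

Let $\tau_0=C_1/b$, and let $\mathsf P$ be the Fourier projection onto $\{|\xi|_\infty\le H'\tau_0\}$. Then $\|\nu-\mathsf P\nu\|\le C\|\nu\|/C_1$. For $\tau\in[\tau_0,2\tau_0]$, put
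$$g_\tau=w\,\frac{e^{i\tau h_\chi}-e^{i\tau h_{\chi'}}}{i\tau},\qquad\text{so that}\qquad|g_\tau-w\nu|\le C\tau_0\delta|\nu| .$$
Since $s>1$, we have $\tau_0\delta\to0$. For a large fixed $C_1$,
$$\|\mathsf Pg_\tau\|\,\|\nu\|\ge\Big|\int g_\tau\,\mathsf P\nu\Big|\ge\int w\nu^2-C(\tau_0\delta+1/C_1)\|\nu\|^2\ge c\|\nu\|^2 .$$
Use (2), Plancherel's theorem in $a$, and the substitution $\xi=\tau\beta$. They give
$$\|V(h_\chi;\cdot)-V(h_{\chi'};\cdot)\|_\Theta^2\ge c\int_{\tau_0}^{2\tau_0}\tau^{-d}\|\mathsf Pg_\tau\|^2d\tau\ge c\,b^{d-1}\delta^2\asymp R_n(s)^2 .$$
The pairwise Kullback–Leibler divergences are at most $n\delta^2\le c_0^2N$. For small $c_0$, Fano's lemma (Tsybakov, 2009, Chapter 2) gives the bound.

**The second term.** For an integer $k\ge1$, take nodes $p_i=\frac14+\frac i{2k}$, $0\le i\le k$. Let $\pi_i=\prod_{l\ne i}p_l/(p_l-p_i)$ be the Lagrange weights for extrapolation to zero. Then
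$$\sum_i\pi_ip_i^r=\mathbb 1\{r=0\}\quad(0\le r\le k),\qquad\sum_i|\pi_i|\le\frac{(3k)^k}{k!}\le9^k .$$
Let $(p,\chi)$ equal $(p_i,\operatorname{sign}\pi_i)$ with probability proportional to $|\pi_i|$. It follows that
$$E\chi\ge9^{-k},\qquad E[\chi p^r]=0\quad(1\le r\le k). \tag{7}$$

Let $Y\in\{-1,1\}$, $\mu_0(\cdot,1)=h_\chi$, and $p_0=p_U$ on $U$. Under the first prior, the pairs $(p_U,\chi_U)$ are independent copies of $(p,\chi)$. Under the second, each $\chi_U$ is replaced by an independent fair sign. Both priors are supported on $\mathcal P(s)$. Call the resulting laws of the sample $\bar P_1$ and $\bar P_2$.

Given the covariates, the likelihood of the observations in $U$ is
$$\prod_{i:X_i\in U}p_U^{D_i}(1-p_U)^{1-D_i}\,\frac{1+D_iY_i\delta\chi_U\psi_U(X_i)}2=G_0(p_U)+\chi_UG_1(p_U),$$
because $\chi_U^2=1$. The polynomial $G_1$ vanishes at zero, and its degree is at most the number $n_U$ of observations in $U$. By (7), the two priors give the same averaged likelihood whenever $n_U\le k$. Hence
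$$\mathrm{TV}(\bar P_1,\bar P_2)\le P(\max_Un_U>k)\le N(n/N)^{k+1}=n(n/N)^k. \tag{8}$$
Choose $k=\lceil\sqrt{\log n}\rceil$ and $b^{-1}=\lceil(ne^{2k})^{1/d}\rceil$. Then (8) is at most $1/n$.

By Fubini's theorem,
$$\Gamma(\chi):=\int_{\Theta'}\big[V(h_\chi;\theta)-V(0;\theta)\big]d\theta=(2H')^d\int h_\chi w . \tag{9}$$
Its mean is at least $c\delta9^{-k}$ under the first prior and is zero under the second. Under both, its standard deviation is $O(\delta N^{-1/2})=o(\delta9^{-k})$.

Any $\hat V$ yields an estimator of $\Gamma$ with error at most $C\|\hat V-V_P\|_\Theta$. If its risk were below a small multiple of $(\delta9^{-k})^2$, thresholding would distinguish $\bar P_1$ from $\bar P_2$, contrary to (8). Finally, $\delta9^{-k}\ge cn^{-s/d}e^{-C\sqrt{\log n}}$. ∎

### A.4 Proof of Theorem 3

Write $u=u_n$. Since $s>d/2$, we have $2^{-Js}\le Cn^{-1/2}$.

**Step 1: The selected level.** Define
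$$M_j=\sum_{l=j}^{J-1}(1+l-j)^22^{-l(d-1)}\Delta_l,\qquad B_j=\langle h,M_jh\rangle ,$$
so that $\hat B_j=\langle\tilde h_2,M_j\tilde h_3\rangle$. The sequence $B_j$ is nonincreasing, and Lemma 1(a) gives $B_j\le C2^{-j(2s+d-1)}$. The operator $M_j$ is nonnegative, has norm at most $C$, and satisfies
$$\operatorname{tr}M_j^2\le C\sum_{l<J}(1+l)^42^{-l(d-2)}\le C\log^5n .$$

On $\mathcal E$, the noises $Z_2$ and $Z_3$ are conditionally independent, with covariance operators at most $C/n$ times the identity. Expand $\hat B_j$ using Lemma 1(b). The terms linear in $h$ have second moment at most $CB_j/n$. The term $\langle Z_2,M_jZ_3\rangle$ has second moment at most $C\operatorname{tr}M_j^2/n^2$. The remaining error terms have second moment at most $C/n^2$. Thus
$$E_*(\hat B_j-B_j)^2\le C\big(B_j/n+n^{-2}\log^5n\big).$$
By Chebyshev's inequality and a union bound, with probability $1-O(2^{-\underline j})$,
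$$|\hat B_j-B_j|\le\tfrac12(B_j+2^j/n)\qquad\text{for all }\underline j\le j\le J .$$
On this event $B_{\hat\jmath}\le3\cdot2^{\hat\jmath}/n$, and every level with $B_j\le2^j/(3n)$ is accepted. Since $s\le m$, it follows that $2^{\hat\jmath}\le Cn^{1/(2s+d)}$.

From now on $j=\hat\jmath+\log_2u$, which is below $J$, and $\varsigma^2=2^j/n$. We have shown that
$$B_j\le3\varsigma^2/u,\qquad n^{1/(2m+d)}\le2^j\le Cun^{1/(2s+d)},\qquad2^{jd}\le n^{1/2-c}. \tag{10}$$
By (6) and Markov's inequality, we may also assume that $\|V_Q(h;\cdot)-V_P\|_\Theta^2\le2^{\underline j/2}/n\le n^{-c}\varsigma^2$.

These events and $\mathcal E$ hold together with probability $1-O(n^{-c})$. They depend only on the design and on folds 2 and 3. We condition on those variables, and now write $E_*$ and $P_*$ for this conditioning. The level $j$ is then fixed, and the law of the errors in fold 1 given the design is unchanged. Powers of $u$ and of $\log n$ are absorbed into factors $n^{-c}$.

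**Step 2: Linear representation.** Write
$$\nu=\hat h_j-h=\zeta+r-\sum_{l=j}^{J-1}\Delta_lh,\qquad r=\Pi_jr_1-(h-\Pi_Jh).$$
Then $\|r\|_\infty\le Cn^{-1/2}$. Since $A_l\le2^l$ and $2s>d$, Lemma 3(b) and Cauchy–Schwarz give
$$\|\mathcal L(\nu-\zeta)\|_\Theta\le Cn^{-1/2}+C\sum_{l=j}^{J-1}2^{-l(d-1)/2}\|\Delta_lh\|\le Cn^{-1/2}+CB_j^{1/2}\le C\varsigma u^{-1/2}.$$

Next we bound the remainder. We have $\|\Delta_lh\|_\infty\le C2^{-ls}$ and $\|\Delta_lh\|^2\le2^{l(d-1)}B_j$. Hence
$$\|\Delta_lh\|_3^3\le C2^{-l(s-1)}B_j\quad(d=2),\qquad\|\Delta_lh\|_4^4\le C2^{-l(2s-d+1)}B_j\quad(d\ge3).$$
Summing the norms geometrically gives $\mathcal R(\sum_l\Delta_lh)\le n^{-c}\varsigma^2$. The quantity $E_*\mathcal R(\zeta+r)$ is at most $C(2^{2j}/n)^{3/2}$ for $d=2$, and at most $C(2^{jd}/n)^2\log n$ for $d\ge3$. By (10), both are at most $n^{-c}\varsigma^2$. The same bound holds for $2^{-Jd}E_*\|\nu\|$. Lemma 3(a) now yields
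$$E_*\|\hat V_j-V_P-\mathcal L\zeta\|_\Theta^2\le C\varsigma^2/u .$$

Let $k_\eta=(2\eta)^{-1}\mathbb 1_{[-\eta,\eta]}$, and define
$$\phi_\theta=\Pi_j\big[k_\eta(h-c_\theta)\big],\qquad\omega_i=\langle\phi_\theta,\ell_i\rangle,\qquad S(\theta)=\int k_\eta(h-c_\theta)\zeta\,dQ=\sum_{i\in I_1}\omega_i\epsilon_i .$$
The Fourier transform of $S$ in $a$ is $\frac{\sin\eta\tau}{\eta\tau}\int\zeta e^{i\tau(h-\beta'x)}dQ$. Use Lemma 3(c) for $|\tau|\le2^J$ and Lemma 2(a) for larger $|\tau|$. This gives
$$E_*\|S-\mathcal L\zeta\|_\Theta^2\le\frac{C2^{2j}}n\int\frac{\min(1,\eta^2\tau^2)}{\tau^2}d\tau+\frac{C2^{(j-J)d}}{n\eta}\le C\varsigma^2/u .$$
With $\sigma(\theta)^2=E_*S(\theta)^2$, we conclude that
$$E_*\|\hat V_j-V_P-S\|_\Theta^2\le C\varsigma^2/u,\qquad\|\sigma\|_\Theta^2\le C\varsigma^2,\qquad\max_i|\omega_i|\le\frac C{n\eta}\le n^{-c}\varsigma. \tag{11}$$

**Step 3: The standard error.** The triangle inequality gives $|\hat\sigma-\sigma|\le T_1+T_2+T_3$, where
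$$T_1^2=\sum_i(\hat\omega_i-\omega_i)^2\hat\epsilon_i^2,\qquad T_2^2=\sum_i\omega_i^2(\hat\epsilon_i-\epsilon_i)^2,\qquad T_3^2=\Big|\sum_i\omega_i^2\epsilon_i^2-\sigma^2\Big| .$$
Note that $\sum_i\omega_i^2\le\sigma^2/\kappa$. Lemma 1(d) gives $E_*T_2^2\le Ce_j^2\sigma^2$. The fourth moment bound gives $E_*T_3^2\le C\sigma\max_i|\omega_i|$.

For $T_1$, use
$$\int_{\mathbb R}\big(k_\eta(y+z-a)-k_\eta(y-a)\big)^2da\le|z|/\eta^2 .$$
If $X_i\in U\in\mathcal U_j$, Lemma 1(a) and (c) imply
$$\|\hat\omega_i-\omega_i\|_\Theta^2\le\frac{C2^{jd}}{n^2}\int_U\int_\Theta\big(k_\eta(\hat h_j-c_\theta)-k_\eta(h-c_\theta)\big)^2d\theta\,dQ\le\frac{C\sup_U|\nu|}{(n\eta)^2}.$$
By Cauchy–Schwarz and Lemma 1(d), $E_*[\hat\epsilon_i^2\sup_U|\nu|]\le Ce_j$. Therefore $E_*\|T_1\|_\Theta^2\le Cu^22^je_j\varsigma^2$. Since $s>1$ and $d+2\le2d$, (10) gives $2^je_j\le n^{-c}$. Together with (11), these bounds prove
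$$E_*\|\hat\sigma-\sigma\|_\Theta^2\le n^{-c}\varsigma^2. \tag{12}$$

In particular, $E_*\|\hat\sigma\|_\Theta^2\le C\varsigma^2\le CuR_n(s)^2$. Markov's inequality proves the claim about length.

**Step 4: The variance is rarely small.** Let $\varepsilon=u^{-1/(2d+2)}$, and define
$$\Theta_\varepsilon=\{\theta\in\Theta:\min(h-c_\theta)<-\varepsilon,\ \max(h-c_\theta)>\varepsilon\}.$$
Fix $\theta\in\Theta_\varepsilon$ and put $g=h-c_\theta$, which is $C$-Lipschitz. There are two balls in $\mathcal X$ of radius $c\varepsilon$ on which, respectively, $g<-\varepsilon/2$ and $g>\varepsilon/2$.

Consider the right cylinder of radius $c\varepsilon$ whose axis joins their centers. It lies in $\mathcal X$ by convexity. Because $\eta\le\varepsilon$, each segment running its length parallel to the axis spends length at least $c\eta$ in $\{|g|\le\eta/2\}$. This set therefore has volume at least $c\varepsilon^{d-1}\eta$.

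Since $2^{-J}=o(\eta)$, every level-$J$ cube meeting this set lies in $\{|g|\le\eta\}$. By Lemma 1(a),
$$\int\phi_\theta\,dQ=\int k_\eta(g)\,dQ\ge c\varepsilon^{d-1}.$$
The function $\phi_\theta$ is supported in $G_\theta=\{|h-c_\theta|\le C2^{-j}\}$. Lemma 1(c) and Cauchy–Schwarz then give
$$\sigma(\theta)^2\ge\frac{c\|\phi_\theta\|^2}n\ge\frac{c\varepsilon^{2d-2}}{nQ(G_\theta)} .$$
Integrating first over $a$ shows that $\int_\Theta Q(G_\theta)d\theta\le C2^{-j}$. Hence
$$\int_{\Theta_\varepsilon}\sigma(\theta)^{-2}d\theta\le C\varepsilon^{2-2d}\varsigma^{-2}. \tag{13}$$

**Step 5: Coverage.** Put
$$\Xi=|\hat V_j-V_P-S|+q_\alpha|\hat\sigma-\sigma|+u/\sqrt n .$$
By (10)–(12), $E_*\|\Xi\|_\Theta^2\le C\varsigma^2/u$. On $\{\Xi\le\varepsilon\sigma\}$, coverage is implied by $|S|\le(q_\alpha-\varepsilon)\sigma$ and implies $|S|\le(q_\alpha+\varepsilon)\sigma$. For $\theta\in\Theta_\varepsilon$, the Berry–Esseen theorem and Markov's inequality give
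$$\big|P_*\{V_P(\theta)\in\mathrm{CI}_n(\theta)\}-(1-\alpha)\big|\le C\varepsilon+\frac{C\max_i|\omega_i|}\sigma+\frac{E_*\Xi}{\varepsilon\sigma}.$$
By (11), (13) and Cauchy–Schwarz, the integral of this bound over $\Theta_\varepsilon$ is at most $C\varepsilon+C\varepsilon^{-d}u^{-1/2}\le C\varepsilon$.

For each $\beta$, the values of $a$ with $|\min(h-c_\theta)|\le\varepsilon$ or $|\max(h-c_\theta)|\le\varepsilon$ form two intervals of length $2\varepsilon$. These costs contribute at most $C\varepsilon$.

At every remaining cost, $|h-c_\theta|>\varepsilon$ throughout $\mathcal X$. The conditional bias of $\hat h_j$ is $O(2^{-js})=o(\varepsilon)$. By the proof of Lemma 1(d),
$$P_*(\|\zeta\|_\infty>\varepsilon/2)\le C\varepsilon^{-4}2^{jd}(2^{jd}/n)^2\le n^{-c}.$$
Thus $\hat V_j(\theta)=V_Q(h;\theta)$ with probability $1-O(n^{-c})$. By (6), the unconditional probability that $|V_Q(h;\theta)-V_P(\theta)|>u/\sqrt n$ is at most $Cu^{-2}$. Coverage at these costs is therefore $1-O(u^{-2})$. Removing the conditioning completes the proof. ∎

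### A.5 Proof of Corollary 1

At $n=2^k$, both bounds in Theorem 3 are $O(k^{-2})$. By Tonelli's theorem, both integrands are summable in $k$ for almost every $\theta\in\Theta$, and so they tend to zero. The procedure does not depend on $H$. Letting $H$ run through the integers covers $\mathbb R^{d+1}$. ∎

### A.6 Proof of Theorem 4

Use the second construction in Section A.3, now with a fixed $k$ such that $(1+2/k)s/d<\rho$, and with $b^{-1}=\lceil n^{(1+2/k)/d}\rceil$. Then $n^{-\rho}=o(\delta)$, and (8) is at most $1/n$.

Let $\bar P_0$ be the mixture with the same random propensity scores and with $\mu_0\equiv0$. The design has the same law under $\bar P_0$ and $\bar P_2$. Given the design, the chi-squared divergence of $\bar P_2$ from $\bar P_0$ is
$$\prod_UE\prod_{i:X_i\in U}\big(1+\chi\chi'\delta^2D_i\psi_U(X_i)^2\big)-1\le\prod_U\cosh(\delta^2n_U)-1\le\exp\Big(\delta^4\sum_Un_U^2\Big)-1,$$
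where $\chi,\chi'$ are independent fair signs. We have $E\sum_Un_U^2\le2n$, and $n\delta^4\to0$ because $s>d/4$. Hence $\mathrm{TV}(\bar P_0,\bar P_2)\to0$, and so $\mathrm{TV}(\bar P_0,\bar P_1)\to0$.

Under the first prior, $F(\theta)=V(h_\chi;\theta)-V(0;\theta)$ is a sum of independent contributions from the cubes. The contribution of $U$ is bounded by $Cm_U$, where $m_U$ is the volume of $\{x\in U:|c_\theta(x)|\le\delta\}$. These volumes satisfy
$$m_U\le\frac{2\delta b^{d-1}}{|\beta|_\infty},\qquad\sum_Um_U\le\frac{2\delta}{|\beta|_\infty},\qquad\int\sum_Um_U\,da\le2\delta .$$

Let $\bar F$ be the prior mean of $F$. Since $1/|\beta|_\infty$ is locally integrable, $\|\bar F\|_\Theta^2\le C\delta^2$. By (7) and (9), $\int_{\Theta'}\bar F\ge c\delta$. Cauchy–Schwarz now shows that, for a small $c_1>0$, the set $G_n=\{\theta\in\Theta':\bar F(\theta)\ge2c_1\delta\}$ has measure $|G_n|\ge c$.

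The prior variance of $F(\theta)$ is at most $C\delta^2b^{d-1}/|\beta|_\infty^2$. So the prior probability that $F(\theta)<c_1\delta$ has integral $o(1)$ over $G_n$.

Up to errors with integral $o(1)$ over $G_n$, the coverage hypothesis now gives
$$\bar P_1\{\sup C_n(\theta)\ge V(0;\theta)+c_1\delta\}\ge1-\alpha,\qquad\bar P_0\{V(0;\theta)\in C_n(\theta)\}\ge1-\alpha .$$
We may replace $\bar P_1$ by $\bar P_0$ in the first inequality. Therefore
$$\int_\Theta\bar P_0\{\operatorname{length}C_n(\theta)\ge c_1\delta\}\,d\theta\ge(1-2\alpha)|G_n|-o(1).$$
Some component $P_n$ of the mixture $\bar P_0$ satisfies the same inequality. ∎

## References

Cai, T. T., Low, M. and Ma, Z. (2014). Adaptive confidence bands for nonparametric regression functions. *Journal of the American Statistical Association* 109.

Chen, X., Chen, Z. and Gao, W. Y. (2025). Inference on welfare and value functionals under optimal treatment assignment. arXiv:2510.25607.

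Chen, X., Christensen, T. and Kankanala, S. (2025). Adaptive estimation and uniform confidence bands for nonparametric structural functions and elasticities. *Review of Economic Studies* 92.

Chen, X. and Gao, W. Y. (2026). Thin sets are not equally thin: minimax learning of submanifold integrals. arXiv:2507.12673.

Chernozhukov, V., Fernández-Val, I. and Luo, Y. (2018). The sorted effects method. *Econometrica* 86.

Deo, N. and Randrianarisoa, T. (2023). On adaptive confidence sets for the Wasserstein distances. *Bernoulli* 29.

Giné, E. and Nickl, R. (2010). Confidence bands in density estimation. *Annals of Statistics* 38.

Hall, P. and Horowitz, J. (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. *Annals of Statistics* 41.

Hunt, B., Sauer, T. and Yorke, J. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the American Mathematical Society* 27.

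Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

Low, M. (1997). On nonparametric confidence intervals. *Annals of Statistics* 25.

Mattila, P. (2015). *Fourier Analysis and Hausdorff Dimension*. Cambridge University Press.

Munch, A. and Gerds, T. A. (2026). Nonparametric inference for sublevel-set probabilities of conditional average treatment effect functions. arXiv:2605.15373.

Natterer, F. (1986). *The Mathematics of Computerized Tomography*. Wiley.

Qiao, W. (2021). Nonparametric estimation of surface integrals on level sets. *Bernoulli* 27.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

Robins, J. and van der Vaart, A. (2006). Adaptive nonparametric confidence sets. *Annals of Statistics* 34.

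Singh, S., Uppal, A., Li, B., Li, C.-L., Zaheer, M. and Póczos, B. (2018). Nonparametric density estimation under adversarial losses. arXiv:1805.08836.

Székely, G. and Rizzo, M. (2013). Energy statistics: a class of statistics based on distances. *Journal of Statistical Planning and Inference* 143.

Tsybakov, A. (2009). *Introduction to Nonparametric Estimation*. Springer.
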